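\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title[The narrowest scaling window of a random CSP]{Model RB and the Narrowest Scaling Window of a Random CSP over a Range of Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Xu and Zheng showed that the scaling window of model RB contains only $O(1)$ constraints when a certain exponent is negative. We ask how narrow the window can be made if the independent $k$-ary constraints are drawn from an arbitrary distribution on an arbitrary finite domain. Suppose that the threshold on $n$ variables is at $\rho n$ constraints. Put $V(\rho)=E(\rho-Y)_+^2$, where $Y$ is Poisson with mean $k\rho$, and assume that $\rho\to\infty$ and $nV(\rho)\to\infty$. We prove that, with the distribution held fixed, there is a size $N$ between $n$ and $\rho^{O(1)}n$ at which the probability of satisfiability needs at least
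$$\bigl(2\Phi^{-1}(1-\delta)-o(1)\bigr)\sqrt{NV(\rho)}$$
constraints to fall from $1-\delta$ to $\delta$. Here $\Phi$ is the normal distribution function. The bound can fail at $N=n$ itself. For integer $\rho$ it is attained, constant included, by random linear equations. In particular, for a threshold at $rn\ln n$ constraints, a bounded window cannot persist over this range of sizes if $r<1/(k-1-\ln k)$. This is exactly where the condition of Zhao, Xu and Zheng, optimized over the tightness, ceases to hold.
\end{abstract}
\maketitle

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether $n$ variables can be given values from a finite domain so that each of $m$ constraints holds. If the constraints are drawn at random, the probability of a positive answer decreases with $m$, often abruptly. The range of $m$ in which it passes from $1-\delta$ to $\delta$ is called the scaling window. Its width measures how sharp the phase transition is at a finite size.

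For random 2-SAT the window contains $\Theta(n^{2/3})$ clauses \cite{BBCKW}. For random $k$-XORSAT with $k\ge3$ it has order $\sqrt n$ and a Gaussian profile \cite{Gos}. Wilson \cite{W} proved a lower bound of order $\sqrt n$ for random $k$-SAT and several other problems with $m=O(n)$. His argument is based on \emph{bystanders}, that is, constraints which cannot affect satisfiability, such as a clause with a variable that occurs nowhere else. Much sharper transitions are known when each constraint involves a growing number of variables \cite{AAP,CF}. In this paper the arity $k$ is fixed.

Model RB of Xu and Li \cite{XL} has fixed arity, domain size $n^\alpha$ and $rn\ln n$ constraints of tightness $p$. Under suitable conditions, later relaxed in \cite{LXZ}, its threshold is $r_{cr}=-\alpha/\ln(1-p)$. Zhao, Xu and Zheng \cite{ZXZ} (see also \cite{ZZ}) placed its window inside
\begin{equation}\label{eq:zxz}
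\Bigl(r_{cr}-\Theta\bigl(\tfrac1{n^{1-\varepsilon}\ln n}\bigr),\ r_{cr}+\Theta\bigl(\tfrac1{n\ln n}\bigr)\Bigr),\qquad \varepsilon=\max(c,0),\quad c=\alpha+1-r_{cr}kp .
\end{equation}
When $c<0$, the whole transition therefore takes only $O(1)$ constraints. Now $c=1-r_{cr}(kp+\ln(1-p))$, and $kp+\ln(1-p)$ is largest at $p=1-1/k$, where it equals
$$\kappa=k-1-\ln k .$$
So the condition $c<0$ can be met precisely when $r_{cr}>1/\kappa$. One might expect this number to be a feature of the second moment method, or of the particular constraints of model RB. One might then hope that better designed constraints give an equally sharp transition in sparser instances.

Our main result is that $1/\kappa$ is a barrier for every distribution of constraints on every finite domain, provided that the distribution has to work over a short range of sizes and not at one size only. An example shows that this proviso cannot be dropped. Below the barrier, for threshold densities tending to infinity, we prove a lower bound on the width with an explicit constant. At integer densities we construct a model that attains it.

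The closest earlier lower bound is that of Wilson. For arbitrary constraints the evident bystanders are the isolated constraints, which disappear at $r=1/k^2$, and variables of degree one disappear at $r=1/k$. For $k=2$ these values are $1/4$ and $1/2$, whereas $1/\kappa=3.258\ldots$. We use instead all variables whose degree is below $m/n$. Their constraints need not be bystanders, and we know nothing about how they can be satisfied. We show that if such variables are numerous and the window is narrow, then the threshold density must decrease as variables are added. This makes them still more numerous, and the density is driven down to the range where Wilson's idea applies.

Some ingredients have precedents. Bounding a width by a small change of measure goes back to Chayes, Chayes, Fisher and Spencer \cite{CCFS}, and comparing systems that differ by a few variables is the idea of the cavity method \cite{ASS}. For $k=2$, the density $(\ln n)/\kappa$ is known to separate two regimes for particular properties of random graphs, namely spanning-tree packing \cite{GPS} and rigidity \cite{PP}.

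Section 2 describes the models. The results are stated in Section 3 and proved in Section 4. Section 5 concludes and lists what remains open.

\section{Model RB and general random CSPs}

Throughout, $k\ge2$ and $0<\delta<1/2$ are fixed, and implied constants may depend on them. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z=\Phi^{-1}(1-\delta)$, and $x_+=\max(x,0)$.

A \emph{constraint law} $\mu$ is any probability distribution on the subsets of $\mathcal D^k$, where $\mathcal D$ is a domain of finite size $d$. The random instance $I(n,m)$ is generated as follows.

\smallskip
\emph{(1) Choose $m$ scopes independently. Each is a uniformly random ordered $k$-tuple of distinct variables out of $n$.}

\emph{(2) For each scope, independently, draw its set of legal tuples from $\mu$.}
\smallskip

Model RB is the case in which $d=n^\alpha$ and $\mu$ is uniform on the sets of size $(1-p)d^k$. Random $k$-SAT, $k$-XORSAT and graph coloring are other cases. We shall also use the law $\mathrm{LIN}(Q,\ell)$, where $Q$ is a prime power and $\ell$ is a positive integer. Its domain is $\F_Q^\ell$, and a constraint is one scalar equation
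$$a_1\cdot x_1+\dots+a_k\cdot x_k=a_0,$$
with $a_1,\dots,a_k\in\F_Q^\ell$ and $a_0\in\F_Q$ independent and uniform.

For a given law, let $P(n,m)$ be the probability of the event $\Sat$ that $I(n,m)$ is satisfiable. Put
\begin{gather*}
m_-(n)=\sup\{m:P(n,m)\ge1-\delta\},\qquad m_+(n)=\inf\{m:P(n,m)\le\delta\},\\
t(n)=\inf\{m:P(n,m)\le\tfrac12\},\qquad w(n)=m_+(n)-m_-(n).
\end{gather*}
We call $t(n)$ the \emph{threshold} and $w(n)$ the \emph{width}. We only consider laws with $t(n)<\infty$, and then all four quantities are finite at every size $N\ge n$. Up to rounding, the endpoints of the window in \cite{ZXZ} are $r_\pm=m_\pm(n)/(n\ln n)$.

In asymptotic statements $n$ tends to infinity through any set of integers, and the law $\mu=\mu_n$ may depend on $n$ arbitrarily. \emph{The quantities $t(N)$, $w(N)$ and $P(N,m)$ at other sizes $N$ always refer to the same law $\mu_n$.} We call the sequence of laws \emph{stable} if $t(N)/N=t(n)/n+o(1)$ uniformly for $n\le N\le2n$.

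Finally, let $Y$ be a Poisson variable with mean $k\rho$, and define
$$V_a(\rho,b)=E(b-Y)_+^a\quad(a=1,2,3),\qquad V(\rho)=V_2(\rho,\rho).$$
By Lemma \ref{lem:V} below, $V(\rho)=\Theta(\rho^{-1/2}e^{-\kappa\rho})$ as $\rho\to\infty$. In particular, $nV(\rho)\to\infty$ implies $\rho=O(\ln n)$.

\section{Main results}

The first theorem is the lower bound. It assumes nothing about the domain or the constraints.

\begin{theorem}\label{thm:lower}
There is a constant $\Gamma=\Gamma(k)$ with the following property. For any sequence of constraint laws such that $\rho=t(n)/n\to\infty$ and $nV(\rho)\to\infty$,
\begin{equation}\label{eq:main}
\max_{n\le N\le\rho^\Gamma n}\frac{w(N)}{\sqrt{NV(\rho)}}\ \ge\ 2z-o(1).
\end{equation}
If the sequence is stable, the maximum may be restricted to $n\le N\le2n$.
\end{theorem}

The second theorem gives the matching example.

\begin{theorem}\label{thm:lin}
Consider $\mathrm{LIN}(Q,\ell)$ with $\ell\to\infty$, $\ell=O(\ln n)$, $Q\ge2k$ and $Q^\ell\ge n^2$. Then $t(n)=\ell n+O(1+nV(\ell))$, and the following hold.

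(i) If $nV(\ell)\to\infty$, there is $\sigma$ with $nV(\ell)\le\sigma^2\le(1+O(1/Q))\,nV(\ell)$ such that
$$P\bigl(n,\lfloor t(n)+x\sigma\rfloor\bigr)\to\Phi(-x)\quad\text{for every real }x.$$
In particular, $w(n)=(2z+o(1))\sigma$.

(ii) If $nV(\ell)=O(1)$, then $w(n)=O(1)$.
\end{theorem}

\begin{remark}
Suppose that $nV(\ell)\to\infty$, and take $Q\to\infty$ with $Q^\ell\ge n^3$. Then Theorem \ref{thm:lin} applies at every size $N$ in \eqref{eq:main}, and $V(t(n)/n)\sim V(\ell)$ by Lemma \ref{lem:V}. The sequence is stable and the left side of \eqref{eq:main} tends to $2z$, so the constant is optimal. If $\ell=\lceil r\ln n\rceil$, a large constant $Q$ is allowed. The domain size is then polynomial, as in model RB, and the bound is attained within a factor $1+O(1/Q)$.
\end{remark}

\begin{corollary}\label{cor}
Let $\rho\to\infty$ be integers with $\rho=O(\ln n)$. There is a stable sequence of laws with $t(n)=(\rho+o(1))n$ and $\max_{n\le N\le2n}w(N)=O(1)$ if and only if
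\begin{equation}\label{eq:crit}
\rho\ \ge\ \frac{\ln n-\frac12\ln\ln n}{k-1-\ln k}-O(1).
\end{equation}
Every such sequence has domain size $d\ge n^{\Omega(1)}$.
\end{corollary}

\begin{remark}
Let $t(n)=rn\ln n+O(n)$ for a constant $0<r<1/\kappa$. By Theorem \ref{thm:lower}, whether or not the sequence is stable,
$$w(N)=\Omega\bigl(n^{(1-\kappa r)/2}(\ln n)^{-1/4}\bigr)\quad\text{for some } n\le N\le n(\ln n)^{O(1)}.$$
For $r>1/\kappa$, model RB with $p=1-1/k$ and $\alpha=r\ln k$ has $r_{cr}=r$ and $c=1-\kappa r<0$. It satisfies the conditions $\alpha>1/k$ and $k\ge1/(1-p)$ of \cite{ZXZ}, so it has a bounded window. In this sense no choice of constraints improves the constant $1/\kappa$ that is implicit in \cite{ZXZ}.
\end{remark}

We add two elementary bounds that hold at the size $n$ itself, and an example which shows that Theorem \ref{thm:lower} does not.

\begin{theorem}\label{thm:single}
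(i) Every constraint law satisfies $w(n)/t(n)=\Omega\bigl(1/(n\ln 2d)\bigr)$.

(ii) Fix $0<p<1$ and suppose that each tuple is legal with probability $1-p$. Let $\rho=-\ln d/\ln(1-p)$. If $\rho\to\infty$ and $nV(\rho)\to\infty$, then $m_+(n)\le\rho n-\Omega(nV(\rho))$.
\end{theorem}

\begin{theorem}\label{thm:count}
For every constant $r>1/k$ there is a sequence of laws such that $t(n)=\lceil rn\ln n\rceil+1$ and $w(n)=1$ for all large $n$.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:single}(i), the relative width $1/(n\ln n)$ cannot be improved with a polynomial domain, however many constraints are used. For $d=n^\alpha$ and $r_{cr}<1/\kappa$, part (ii) gives $r_+\le r_{cr}-\Omega(n^{-\kappa r_{cr}}(\ln n)^{-3/2})$. Hence a bound of the form \eqref{eq:zxz} requires $\varepsilon\ge1-\kappa r_{cr}$ for every law as in (ii), and this is the value that \cite{ZXZ} obtains at $p=1-1/k$. Since $1/k<1/\kappa$, Theorem \ref{thm:count} shows that one cannot always take $N=n$ in \eqref{eq:main}. Its domain is larger than exponential in $n$.
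\end{remark}

\section{Proof of the results}

We begin with five lemmas. Write $\pi_j=e^{-k\rho}(k\rho)^j/j!$. The degree $D_v$ of a variable $v$ in $I(N,m)$ is binomial with parameters $m$ and $k/N$. Hence, if $\rho\to\infty$, $\rho=O(\ln N)$ and $m/N=\rho+o(1)$, then
\begin{equation}\label{eq:poi}
\Pr(D_v=j)=(1+o(1))\pi_j\quad\text{uniformly for }0\le j\le2k\rho .
\end{equation}

\begin{lemma}\label{lem:V}
There is $A=A(k)>0$ such that, for large $\rho$ and $\rho/2\le b\le\rho$:

(i) $V_a(\rho,b)=\Theta(\pi_{\lfloor b\rfloor})$ for $a=1,2,3$, and $V(\rho)=\Theta(\rho^{-1/2}e^{-\kappa\rho})$;

(ii) $V_2(\rho,b)\ge e^{-A(\rho-b)}V(\rho)$;

(iii) $-k\le V'(\rho)/V(\rho)\le-1/4$.
\end{lemma}

\begin{proof}
For $j\le\rho$ we have $\pi_{j-1}/\pi_j=j/(k\rho)\le1/2$, so $V_a=O(\pi_{\lfloor b\rfloor})$. The term $j=\lfloor b\rfloor-1$ gives the matching lower bound, and Stirling's formula completes (i). Part (ii) follows because $\partial_b\ln V_2=2V_1/V_2=O(1)$.

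For (iii), differentiation gives
$$V'(\rho)=\sum_{j\le\rho}\Bigl(\frac j\rho-k\Bigr)\pi_j(\rho-j)^2+2V_1(\rho,\rho),$$
so that $-k\le V'/V\le-(k-1)+2V_1(\rho,\rho)/V$. Let $f=\rho-\lfloor\rho\rfloor$, and let $G$ have the geometric distribution $\Pr(G=i)=(1-1/k)k^{-i}$, $i\ge0$. The ratio $\pi_{\lfloor\rho\rfloor-i}/\pi_{\lfloor\rho\rfloor}$ is at most $k^{-i}$ and tends to $k^{-i}$. Therefore
$$\frac{2V_1(\rho,\rho)}{V(\rho)}=\frac{2(f+EG)}{(f+EG)^2+\Var G}+o(1)\le\frac1{\sqrt{\Var G}}+o(1)=\frac{k-1}{\sqrt k}+o(1).$$
It remains to note that $(k-1)(1-k^{-1/2})\ge1-2^{-1/2}>1/4$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_N\ge0$ be bounded random variables that are independent given the degrees of $I(N,m)$. Suppose that the conditional law of $\xi_v$ is determined by $D_v$, in the same way for all $v$, and is stochastically nonincreasing in $D_v$. Put $X=\sum_v\xi_v$ and $\xi=\xi_1$. Then $\Cov(\xi_u,\xi_v)\le0$ for $u\ne v$, and $\Var X\le NE\xi^2$. If moreover $N\to\infty$ and
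$$NE\xi^2\to\infty,\qquad E\xi^3=O(E\xi^2),\qquad(1+m/N)(E\xi)^2=o(E\xi^2),$$
then $(X-EX)/\sqrt{NE\xi^2}$ converges in distribution to the standard normal law.
\end{lemma}

\begin{proof}
We use three facts from \cite{JP}. The indicators of a uniformly random $k$-subset are negatively associated. A union of independent negatively associated families is negatively associated. So is a family of nonincreasing functions of disjoint subfamilies. By the quantile coupling we may write $\xi_v$ as a nonincreasing function of $D_v$ and of an independent uniform variable. Thus the $\xi_v$ are negatively associated, which gives the first two claims.

Given $D_u$, the degree $D_v$ is stochastically dominated by a binomial variable with parameters $m$ and $k/(N-1)$. Each point probability of this variable is at least $\bigl(1-\frac k{(N-1)(N-k)}\bigr)^m$ times the corresponding unconditional probability for $D_v$. Hence
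$$0\ge\Cov(\xi_u,\xi_v)\ge-O(m/N^2)(E\xi)^2 .$$
For negatively associated variables, Newman's inequality \cite{N} states that
$$\Bigl|Ee^{i\lambda X}-\prod_vEe^{i\lambda\xi_v}\Bigr|\le\lambda^2\sum_{u\ne v}|\Cov(\xi_u,\xi_v)|\qquad(\lambda\in\mathbb R).$$
For $\lambda=O((NE\xi^2)^{-1/2})$ the right side is $o(1)$. Since $\Var\xi\sim E\xi^2$, Lyapunov's theorem for independent copies of $\xi$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:del}
Let $N>k$, let $g\ge0$ satisfy $Eg(D_1)>0$ in $I(N,m)$, and put
$$X=\sum_vg(D_v),\qquad\nu_j=\frac{g(j)\Pr(D_1=j)}{Eg(D_1)}.$$
Then, for every constraint law,
$$P(N,m)\le\sum_j\nu_jP(N-1,m-j)-\frac{\Cov(1_{\Sat},X)}{EX}.$$
\end{lemma}

\begin{proof}
By symmetry, $E(1_{\Sat}X)/EX=\sum_j\nu_j\Pr(\Sat\mid D_N=j)$. Given $D_N=j$, the constraints that avoid the last variable form a copy of $I(N-1,m-j)$. Hence $\Pr(\Sat\mid D_N=j)\le P(N-1,m-j)$.
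\end{proof}

The next lemma is the main step. It implies that, if the window is narrow, each new variable raises the threshold by at most $b$ on average.

\begin{lemma}\label{lem:two}
For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. Take any law and any $n$, and put $\rho=m_+(n)/n$. Let $\rho/2\le b\le\rho$ and $\sigma=\sqrt{nV_2(\rho,b)}$. If $\rho\ge C_\eta$ and $\sigma\ge C_\eta$, then there is an integer $1\le s\le\sqrt n$ such that
$$m_-(n+s)\le m_+(n)+bs-(1-\eta)2z\sigma .$$
\end{lemma}

\begin{proof}
It suffices to prove that the conclusion holds eventually along any sequence with $\rho,\sigma\to\infty$. Along such a sequence $n\to\infty$ and $\rho=O(\ln n)$. Write $V_a=V_a(\rho,b)$ and set
$$\gamma=\frac{V_2}{V_1},\qquad s=\Bigl\lfloor\Bigl(1-\frac\eta2\Bigr)\frac{2z\sigma}\gamma\Bigr\rfloor,\qquad M_s=\Bigl\lceil m_+(n)+bs-\Bigl(1-\frac\eta2\Bigr)\gamma s\Bigr\rceil .$$
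By Lemma \ref{lem:V} we have $\gamma=\Theta(1)$, $s\to\infty$ and $s=o(\sqrt n)$.

Consider any $N$ and $m$ with $n<N\le n+s$ and $M_s-bs\le m\le M_s$. The estimates below hold for every sequence of such pairs, and hence uniformly. Take $g(j)=(b-j)_+$, $\xi_v=g(D_v)$ and $X=\sum_v\xi_v$. Since $m/N=\rho+o(1)$, formula \eqref{eq:poi} gives $E\xi^a\sim V_a$. Also $\rho V_2\to0$, so Lemma \ref{lem:clt} applies. The variable $(X-EX)/\sigma$ is asymptotically standard normal and has bounded second moment. It can therefore be coupled to a standard normal variable $Z$ with $L^1$ error $o(1)$.

An event $\mathcal A$ of probability $u$ satisfies $-E(Z1_{\mathcal A})\le J(u)$, where $J(u)=\varphi(\Phi^{-1}(u))$, because the extreme case is $\mathcal A=\{Z\le\Phi^{-1}(u)\}$. Moreover $\sigma/EX\sim\sigma/(nV_1)=\gamma/\sigma$. Thus Lemma \ref{lem:del} yields
\begin{equation}\label{eq:step}
P(N,m)\le\sum_j\nu_j^{N,m}P(N-1,m-j)+\frac\gamma\sigma\bigl(J(P(N,m))+o(1)\bigr),
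\end{equation}
where $\nu^{N,m}$ is the distribution in that lemma.

Define a Markov chain $M_s,M_{s-1},\dots,M_0$ by $M_{i-1}=M_i-j_i$, where $j_i$ is drawn from $\nu^{n+i,M_i}$. As $0\le j_i<b$, the chain stays in $[M_s-bs,M_s]$. Given the earlier steps, $b-j_i$ has mean $E\xi^2/E\xi\sim\gamma$ and second moment $E\xi^3/E\xi=O(1)$. By Chebyshev's inequality for the associated martingale, $\sum_i(b-j_i)\ge(1-\eta/2)\gamma s$ with probability $1-o(1)$. In that case $M_0\ge m_+(n)$.

Put $y_i=EP(n+i,M_i)$. We have just shown that $y_0\le\delta+o(1)$. The function $J$ is concave, since $J''=-1/J$. Hence \eqref{eq:step} and Jensen's inequality give
\begin{equation}\label{eq:ode}
y_i-y_{i-1}\le\frac\gamma\sigma\bigl(J(y_i)+o(1)\bigr).
\end{equation}
Let $\Psi$ equal $\Phi^{-1}$ on $[\delta,1-\delta]$, equal $-z$ to the left of this interval, and equal $z$ to the right. Inside the interval $\Psi'=1/J$, and $J$ is bounded away from zero. As $J$ is uniformly continuous and $\gamma/\sigma\to0$, inequality \eqref{eq:ode} implies $\Psi(y_i)-\Psi(y_{i-1})\le(1+o(1))\gamma/\sigma$. Summing over $i$, we get
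$$\Psi(y_s)\le-z+(1-\eta/2)2z+o(1)<z .$$
So $P(n+s,M_s)=y_s<1-\delta$, that is, $m_-(n+s)\le M_s-1$. This proves the lemma, because $(1-\eta/2)^2>1-\eta$.
\end{proof}

The last lemma adapts the bystander idea of Wilson \cite{W}. Put $\theta=\kappa/(8k^2)$.

\begin{lemma}\label{lem:wil}
Suppose that $\rho=t(n)/n\to\infty$ and $\rho=O(\ln n)$. If $n\le N\le\rho^{O(1)}n$ and $m_+(N)\le\theta\rho N$, then $w(N)=\Omega(\sqrt L)$, where $L=Ne^{-\kappa\rho/2}$.
\end{lemma}

\begin{proof}
We first show that $m_+(N)>n/\rho$. Let $h=\lceil N/n\rceil$ and $m'=2^{k+1}\lceil n/\rho\rceil=o(n)$. Divide the variables of $I(hn,m')$ into $n$ groups of size $h$. With probability $1-o(1)$ no scope contains two variables of one group. Given this, identifying the variables of each group produces $I(n,m')$, whose solutions lift to the original instance. As $m'<t(n)$, we obtain $P(hn,m')\ge1/2-o(1)$. Since $N\ge hn/2$, with probability $1-o(1)$ at least $\lceil n/\rho\rceil$ scopes lie within the first $N$ variables. Hence $P(N,\lceil n/\rho\rceil)\ge1/2-o(1)>\delta$.

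If $m_-(N)\le n/(2\rho)$, then $w(N)\ge n/(2\rho)\ge\sqrt N$ and we are done. Otherwise it suffices to prove that
\begin{equation}\label{eq:flat}
P(N,m-1)-P(N,m)=O(L^{-1/2})\qquad\text{for }n/(2\rho)\le m\le\theta\rho N .
\end{equation}

Let $X$ count the constraints of $I(N,m)$ whose scope is disjoint from all other scopes, and put $q_s=\binom{N-s}k/\binom Nk$. Then
$$EX=mq_k^{m-1}\ge me^{-2k^2\theta\rho}=me^{-\kappa\rho/4}\ge L .$$
Two given constraints are both counted with probability $q_kq_{2k}^{m-2}\le q_k^{2m-3}$. Hence $\Var X/(EX)^2\le1/EX+1/q_k-1=O(1/L)$. An isolated constraint can be satisfied unless its set of legal tuples is empty. By the Cauchy--Schwarz inequality,
$$P(N,m)=\frac{E(1_{\Sat}X)}{EX}+O(L^{-1/2})=(1-\mu(\{\emptyset\}))P(N-k,m-1)+O(L^{-1/2}).$$
Here $\mu(\{\emptyset\})=O(1/n)=O(L^{-1/2})$, because $(1-\mu(\{\emptyset\}))^{t(n)-1}>1/2$.

Next apply Lemma \ref{lem:del} $k$ times, with $g$ the indicator of $j=0$. Each time the number of variables of degree zero has mean at least $L$, and by Lemma \ref{lem:clt} its variance is at most its mean. Thus $P(N,m-1)\le P(N-k,m-1)+O(L^{-1/2})$, and \eqref{eq:flat} follows.
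\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $\beta=\min(1/(4A),\theta/2)$ and $\Gamma=3/\beta$. If \eqref{eq:main} fails, then for some fixed $0<\eta<1/2$ and along a subsequence,
\begin{equation}\label{eq:contra}
w(N)\le(1-2\eta)2z\sqrt{NV(\rho)}\qquad\text{for all }n\le N\le\rho^\Gamma n .
\end{equation}
For large $n$ we construct sizes $n=n_0<n_1<\cdots$. Write
$$\rho_i=m_+(n_i)/n_i,\qquad u_i=\rho+\eta/k-\rho_i .$$
We have $\rho\le\rho_0\le\rho+w(n)/n$, so $u_0=\eta/k-o(1)$. We shall maintain
\begin{equation}\label{eq:grow}
u_i\ge u_0(n_i/n)^{\beta/2},\qquad n_i\le\rho^\Gamma n,
\end{equation}
and we stop as soon as $\rho_i\le\theta\rho$.

Suppose that \eqref{eq:grow} holds and $\rho_i>\theta\rho$. Then $0<u_i\le\rho$, so $2n_i\le2(\rho/u_0)^{2/\beta}n\le\rho^\Gamma n$. Put $b_i=\rho_i-\beta u_i$, which lies in $[\rho_i/2,\rho_i]$. By Lemma \ref{lem:V}(ii) and (iii),
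$$V_2(\rho_i,b_i)\ge e^{-u_i/4}V(\rho_i)\ge V(\rho+\eta/k)\ge e^{-\eta}V(\rho).$$
Thus Lemma \ref{lem:two} applies at the size $n_i$, with $\sigma\ge e^{-\eta/2}\sqrt{n_iV(\rho)}$. Let $s\le\sqrt{n_i}$ be the integer it provides, and put $n_{i+1}=n_i+s\le2n_i$. Since $n_{i+1}\sim n_i$ and $1-2\eta<(1-\eta)e^{-\eta/2}$, assumption \eqref{eq:contra} gives $w(n_{i+1})\le(1-\eta)2z\sigma$. Consequently
$$m_+(n_{i+1})=m_-(n_{i+1})+w(n_{i+1})\le m_+(n_i)+b_is=\rho_in_{i+1}-\beta u_is .$$
Dividing by $n_{i+1}$, we find
$$u_{i+1}\ge u_i\Bigl(1+\frac{\beta s}{2n_i}\Bigr)\ge u_i\Bigl(\frac{n_{i+1}}{n_i}\Bigr)^{\beta/2},$$
so \eqref{eq:grow} holds for $i+1$.

The sizes increase strictly and are bounded, so the construction stops. It ends at some $N\le\rho^\Gamma n$ with $m_+(N)\le\theta\rho N$. Lemma \ref{lem:wil} then gives $w(N)=\Omega(\sqrt Ne^{-\kappa\rho/4})$. This contradicts \eqref{eq:contra}, because $V(\rho)=O(e^{-\kappa\rho})$.

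Now let the sequence be stable, and assume \eqref{eq:contra} only for $n\le N\le2n$. As long as $n_i\le2n$, we have $\rho_i\ge t(n_i)/n_i=\rho-o(1)$. So the same construction can be run until the first $i$ with $n_i\ge3n/2$. At that point $u_i\le\eta/k+o(1)$, whereas \eqref{eq:grow} gives $u_i\ge(3/2)^{\beta/2}\eta/k-o(1)$. This is again a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lin}}]
Throughout, $m=(\ell+o(1))n$, and $\pi_j$ is taken with $\rho=\ell$. Let $H_m$ be the $m\times\ell n$ matrix of coefficients. The \emph{support} of $x\in(\F_Q^\ell)^n$ is the set of variables $v$ with $x_v\ne0$. Call $x$ \emph{short} if its support has fewer than $n/\ell$ elements. Let $K_m$ be the span of the short vectors of $\ker H_m$, and put
$$Z_m=m-\ell n+\dim K_m .$$
We find the distribution of $Z_m$ in steps (i)--(iii), and we show in step (iv) that it essentially decides satisfiability.

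\smallskip
(i) \emph{Supports of kernel vectors.} Let $S$ be a set of $s=yn$ variables, and let $e(S)$ be the number of scopes that meet $S$. Given the scopes, the probability that some kernel vector has support $S$ is at most
\begin{equation}\label{eq:trunc}
\min(1,Q^{\ell s-e(S)})\le k^{\ell s-e(S)} .
\end{equation}
A scope misses $S$ with probability at most $(1-y)^k$. So the right side of \eqref{eq:trunc} has mean at most $\exp(\ell n\psi(y)+o(n))$, where
$$\psi(y)=y\ln k+\ln\frac{1+(k-1)(1-y)^k}k .$$
This is, up to a change of variable and scale, the convex function used in \cite{ZXZ}, at $p=1-1/k$ and $r=r_{cr}$. We have $\psi(0)=\psi(1)=0$ and, for $0<y<1$,
$$\psi''(y)=\frac{k(k-1)^2(1-y)^{k-2}(1-(1-y)^k)}{(1+(k-1)(1-y)^k)^2}>0 .$$
Hence $\psi(y)\le-\Omega(\bar y)$, where $\bar y=\min(y,1-y)$. Also $\binom ns\le(e\ell)^{\bar yn}$ when $\bar y\ge1/\ell$. Let $\mathcal G_m$ be the event that no kernel vector has support size in $[n/\ell,n-n/\ell]$. A union bound gives
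$$\Pr(\mathcal G_m)\ge1-e^{-\Omega(n)} .$$
On $\mathcal G_m$ the sum of two short kernel vectors is short, so $K_m$ is exactly the set of short kernel vectors.

Call two variables adjacent if they share a scope. Let $B$ be the union of those supports of short kernel vectors that are connected and have at least two elements. If $S$ is connected, then $\sum_T(|T\cap S|-1)_+\ge s-1$, where $T$ runs over the $m$ scopes. For $y<1/\ell$ put $\lambda=1/(\ell y)>1$. Since $\Pr(|T\cap S|=h)\le\binom khy^h$, a single scope satisfies
$$E\Bigl[k^{-\min(|T\cap S|,1)}\lambda^{(|T\cap S|-1)_+}\Bigr]\le1-(k-1)y+O(y/\ell).$$
By \eqref{eq:trunc}, the probability that $S$ is connected and is the support of a kernel vector is therefore at most $\lambda^{-(s-1)}e^{-\kappa\ell s+O(s)}$. Multiplying by $s\binom ns\le s(e/y)^s$ and summing, we obtain
\begin{equation}\label{eq:B}
E|B|\le\frac n\ell\sum_{s\ge2}\bigl(O(\ell e^{-\kappa\ell})\bigr)^s=O(n\ell e^{-2\kappa\ell}).
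\end{equation}

\smallskip
(ii) \emph{Kernel vectors at one variable.} Let $K^v$ be the space of kernel vectors that vanish outside $v$. Put $\xi_v=\dim K^v$ and $X_m=\sum_v\xi_v$. Given the degrees, the $\xi_v$ are independent, and $\xi_v$ is $\ell$ minus the rank of a uniform $D_v\times\ell$ matrix.

Given $D_v=j$, write $\xi_v=(\ell-j)_++\zeta$, so that $\zeta$ is $\min(j,\ell)$ minus this rank. Counting nonzero null vectors on the shorter side of the matrix gives $E(Q^\zeta-1)\le Q^{-|j-\ell|}$. As $\zeta^3=O((Q^\zeta-1)/Q)$, we get $E\zeta^3=O(Q^{-1-|j-\ell|})$. So for $a=1,2,3$,
$$0\le E(\xi_v^a\mid D_v=j)-(\ell-j)_+^a=O\bigl((1+(\ell-j)_+)^2Q^{-1-|j-\ell|}\bigr).$$
Put $W_a=\sum_j\pi_jE(\xi_v^a\mid D_v=j)$, with the conditional moments defined by a uniform $j\times\ell$ matrix for every $j\ge0$. Since $\pi_j\le k^{|j-\ell|}\pi_\ell$ and $Q\ge2k$,
$$V_a(\ell,\ell)\le W_a\le V_a(\ell,\ell)+O(\pi_\ell/Q).$$
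Define $\sigma^2=nW_2$. By Lemma \ref{lem:V}, $\sigma$ satisfies the bounds in the theorem, and $W_a=\Theta(V(\ell))$. Degrees above $2k\ell$ contribute $O(Q^{-(2k-1)\ell})=o(V(\ell))$ to both $W_a$ and $E\xi_v^a$, so \eqref{eq:poi} gives $E\xi_v^a\sim W_a$. By Lemma \ref{lem:clt}, both $EX_m$ and $\Var X_m$ are $O(nV(\ell))$. If $nV(\ell)\to\infty$, then $(X_m-EX_m)/\sigma$ is asymptotically standard normal.

\smallskip
(iii) \emph{The remainder $R_m=\dim K_m-X_m$.} The restriction of a kernel vector to a connected component of its support is again a kernel vector. Hence $K_m$ is the direct sum of the spaces $K^v$, $v\notin B$, and a space of vectors supported in $B$. It follows that $0\le R_m\le\ell|B|$, and $ER_m=o(nV(\ell))$ by \eqref{eq:B}.

Add one row to $H_m$. On $\mathcal G_m$, the space $K_{m+1}$ consists of the vectors of $K_m$ orthogonal to the new row, and so $|R_{m+1}-R_m|\le k$. If moreover the new scope avoids $B$ and contains at most one $v$ with $\xi_v>0$, then $\dim K_m$ and $X_m$ fall by the same amount, and $R_{m+1}=R_m$. By Lemma \ref{lem:clt}, $\Pr(\xi_1>0,\xi_2>0)\le E\xi_1\xi_2\le(E\xi_1)^2$. Therefore
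$$E(R_{m+1}-R_m)^2=O\bigl(E|B|/n+(E\xi_1)^2\bigr)+(\ell n)^2e^{-\Omega(n)}=O(\ell e^{-2\kappa\ell}).$$
The Efron--Stein inequality \cite{ES} now gives
$$\Var R_m\le mE(R_m-R_{m-1})^2=O(n\ell^2e^{-2\kappa\ell})=o(nV(\ell)).$$
Also $0\le E(X_m-X_{m+1})\le kE\xi_1=o(1)$. Altogether,
\begin{equation}\label{eq:Z}
E\dim K_m=O(nV(\ell)),\qquad EZ_{m+1}-EZ_m=1+o(1),
\end{equation}
and $(Z_m-EZ_m)/\sigma$ is asymptotically standard normal if $nV(\ell)\to\infty$.

\smallskip
(iv) \emph{Satisfiability.} We claim that, uniformly in $h\ge1$,
\begin{equation}\label{eq:sand}
\Pr(Z_m\le-h)-O(Q^{-h})-o(1)\le P(n,m)\le\Pr(Z_m<h)+Q^{-h}.
\end{equation}
The rank of $H_m$ is at most $m-Z_m$, and the right-hand sides of the equations are uniform. This gives the upper bound.

For the lower bound, we first show that there is a constant $c_0>0$ such that, with probability $1-o(1)$, every nonzero $u\in\F_Q^m$ with $uH_m=0$ has at least $c_0m$ nonzero entries. Let $S(u)$ be the union of the scopes of the rows used by $u$. Given the scopes, $uH_m=0$ has probability $Q^{-\ell|S(u)|}$. If $c_0$ is small, at most $Q^{m/400}$ vectors $u$ have fewer than $c_0m$ nonzero entries. A union bound disposes of those with $|S(u)|\ge n/200$.

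Now let $S$ have size $s=yn<n/200$, let $i(S)$ count the scopes inside $S$, and put $\omega=\min(Q,y^{-1/2})\ge2$. Given the scopes, some $u$ with $S(u)=S$ satisfies $uH_m=0$ with probability at most $\min(1,Q^{i(S)-\ell s})\le\omega^{i(S)-\ell s}$. We have
$$E\omega^{i(S)}\le\exp(m\omega y^k)\le\exp(2\ell s\sqrt y)\le\omega^{\ell s/4},$$
and $\omega^\ell\ge y^{-2}$ because $Q^\ell\ge n^2$ and $\ell\ge4$. Summing over all such $S$ gives at most $\sum_{1\le s<n/200}(e\sqrt{s/n})^s=o(1)$, as required.

Let $\mathcal E=\mathcal G_m\cap\{Z_m\le-h\}$. In an unsatisfiable instance the rows are linearly dependent. Outside an event of probability $o(1)$, at least $c_0m$ rows then lie in the span of the others. Since $\mathcal E$ is symmetric in the rows,
$$\Pr(\mathcal E\setminus\Sat)\le c_0^{-1}\Pr(\mathcal E,\ \ker H_m=\ker H_{m-1})+o(1).$$
On the last event, $\mathcal G_{m-1}$ holds and $K_{m-1}$ has codimension at least $-Z_m\ge h$ in $\ker H_{m-1}$. Fix any $H_{m-1}$ with these two properties, and let $x$ be uniform in its kernel. Given the scope $T$ of the last row, that row is orthogonal to the kernel with probability $Q^{-j}$, where $j$ is the dimension of the projection of the kernel to $T$. This equals the probability that $x$ vanishes on $T$. With probability at least $1-Q^{-h}$ we have $x\notin K_{m-1}$, and then $x_v=0$ for fewer than $n/\ell$ variables. Averaging over $T$, we see that $\ker H_m=\ker H_{m-1}$ has conditional probability at most $Q^{-h}+\ell^{-k}$. This proves \eqref{eq:sand}.

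\smallskip
It remains to treat the two cases of the theorem. The estimate of $t(n)$ follows in general by passing to subsequences.

\textbf{Case 1:} $nV(\ell)\to\infty$. By \eqref{eq:Z} there is $m_0=\ell n+O(nV(\ell))$ with $|EZ_{m_0}|\le1$. For $m=m_0+(x+o(1))\sigma$, the variable $Z_m/\sigma$ is asymptotically normal with mean $x$ and variance one. Taking $h=\sqrt\sigma$ in \eqref{eq:sand} gives $P(n,m)\to\Phi(-x)$. By monotonicity $t(n)=m_0+o(\sigma)$, and part (i) follows.

\textbf{Case 2:} $nV(\ell)=O(1)$. Now $E\dim K_m=O(1)$. Markov's inequality and \eqref{eq:sand}, with $h$ a large constant, give $m_\pm(n)=\ell n+O(1)$. This proves part (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:single}}]
(i) We may assume that $w(n)<t(n)/2$, so that $m=m_-(n)>t(n)/2$. Let $q_x$ be the probability that the assignment $x$ satisfies one random constraint. Call $x$ good if $q_x^m\ge(\frac12-\delta)d^{-n}$. The probability that $I(n,m)$ has a solution that is not good is at most $\frac12-\delta$. So it has a good solution with probability at least $\frac12$. Adding $w(n)$ further constraints, we obtain
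$$\delta\ge P(n,m_+(n))\ge\tfrac12\bigl((\tfrac12-\delta)d^{-n}\bigr)^{w(n)/m}.$$
Taking logarithms proves the claim.

(ii) Put $V_1=V_1(\rho,\rho)$, $m=\lceil\rho n-nV_1/2\rceil$ and $X=\sum_v(\rho-D_v)_+$. By \eqref{eq:poi}, Lemmas \ref{lem:V} and \ref{lem:clt}, and Chebyshev's inequality, $X\ge3nV_1/4$ with probability $1-o(1)$. Fix scopes for which this holds. Delete the set $S$ of variables of degree less than $\rho$, together with the $e(S)\le\sum_{v\in S}D_v$ constraints that meet it. Since $d=(1-p)^{-\rho}$, the expected number of solutions of what remains is
$$d^{n-|S|}(1-p)^{m-e(S)}\le(1-p)^{m-\rho n+X}\le(1-p)^{nV_1/4}\to0 .$$
Hence $P(n,m)\to0$, and the claim follows from $V_1=\Theta(V(\rho))$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
By Lemma \ref{lem:V}, condition \eqref{eq:crit} is equivalent to $nV(\rho)=O(1)$. If it fails, Theorem \ref{thm:lower} shows that the width is unbounded along a subsequence. If it holds, take $\mathrm{LIN}(Q,\rho)$ with $Q\ge2k$ and $Q^\rho\ge4n^2$, and apply Theorem \ref{thm:lin} at the sizes $n\le N\le2n$. Finally, if $w(n)=O(1)$, then Theorem \ref{thm:single}(i) and \eqref{eq:crit} give $\ln 2d=\Omega(\rho)=\Omega(\ln n)$.
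\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:count}}]
Let $M=\lceil rn\ln n\rceil$, and let the domain consist of all $M$-subsets of $\{1,\dots,M^3\}$. A constraint draws a uniform label from $\{1,\dots,M^3\}$. It requires its $k$ variables to have the same value, and this value to contain the label. Clearly $P(n,M)=1$.

With $M+1$ constraints, the labels are distinct with probability $1-o(1)$. The probability that the scopes do not connect all variables is at most
$$\sum_{1\le s\le n/2}\binom ns\Bigl(\Bigl(\frac sn\Bigr)^k+\Bigl(1-\frac sn\Bigr)^k\Bigr)^M .$$
Since $kr>1$, the terms with $s/n$ below a small constant are at most $n^{-\Omega(s)}$, and the others are at most $2^ne^{-\Omega(n\ln n)}$. So the sum is $o(1)$. In a connected instance all variables must take one value, and no value contains $M+1$ labels. Hence $P(n,M+1)\to0$.
\end{proof}

\section{Conclusions}

We have shown that the number $k-1-\ln k$, which arises when the exponent of Zhao, Xu and Zheng is optimized, limits all random CSPs with independent $k$-ary constraints on uniform scopes. If the threshold density $\rho$ and the quantity $nV(\rho)$ tend to infinity, no constraint law keeps its window narrower, by a constant factor, than that of a normal law with variance $NV(\rho)$ at all sizes $n\le N\le\rho^\Gamma n$. At integer densities linear equations attain this bound. They are solved by Gaussian elimination, so even an optimally narrow window does not imply that the instances are hard.

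Two questions remain. We have matched the constant only at integer densities. Also, Theorem \ref{thm:lower} does not bound $w(n)$ itself, and our example with a narrower window at a single size needs a huge domain. We do not know whether the bound holds with $N=n$ whenever the domain size is polynomial in $n$.

\end{document}
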